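\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qh}{\widehat{\mathcal{Q}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Sb}{\mathtt{S}}
\newcommand{\Hb}{\mathtt{H}}
\newcommand{\Reg}{\mathtt{Reg}}
\newcommand{\Cm}{C_{\max}}
\newcommand{\ph}{\bm{\phi}}

\begin{document}

\title{The PAC Bound for Personalized Federated VR Caching: A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that serves virtual reality (VR) users can fill its cache by mixing its past caching strategies with those of nearby users and base stations. Tharakan, Dahrouj, Kouzayha, ElSawy and Al-Naffouri support this design with a probably approximately correct (PAC) lower bound on the conditional average cache hit. This paper derives the bound from one algebraic identity and one application of Markov's inequality. The weights are removed before any probability is estimated, and neither Azuma's inequality nor Hoeffding's lemma is used. The resulting bound has half the regret term and holds for all weights at once, including weights fitted to the data. The original statement and its proof use different conventions, and we settle each case. The two spatial error terms must have the sign used in the original proof. With the temporal error term conditioned as in its original definition, the stated inequality then holds with probability one. With it conditioned on the preceding slot, as in the original proof, the stated deviation term is too small. We give a counterexample and prove the bound with a deviation term of optimal order in the window length.
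\end{abstract}

\begin{IEEEkeywords}
Caching, federated learning, online-to-batch conversion, PAC bound, virtual reality.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Overview}
Wireless virtual reality (VR) leaves little time to fetch video from a remote server, so a base station (BS) must anticipate which tiles its users will look at. These requests drift over time and are correlated across users and cells. The decentralized and personalized federated learning (DP-FL) scheme of~\cite{tharakan25} responds by averaging caching strategies three times: over recent slots, over users, and over neighboring BSs.

The main theorem of that work,~\cite[Theorem~1]{tharakan25}, is a probably approximately correct (PAC) lower bound on the cache hit of the averaged strategy in the next slot. It requires no stationarity or independence. It also serves as a design rule, since DP-FL selects its weights by maximizing an estimate of the bound. The present paper gives a simpler proof of this theorem. The convergence results for the gradient method in~\cite{tharakan25} are separate statements and are not considered here.

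\subsection{Related Work}
The theorem is an online-to-batch conversion. For independent and identically distributed data, the authors in~\cite{cesa04} analyze the uniform average of an online learner's decisions through the Azuma--Hoeffding inequality~\cite{hoeffding63,azuma67}. The closest general result is due to Kuznetsov and Mohri~\cite{kuznetsov16}, who treat weighted averages and non-stationary processes. They measure drift by a discrepancy, apply Azuma's inequality to a weighted martingale, and then pass to the regret at the cost of the $\ell_1$ distance between the weights and the uniform vector. The work in~\cite{krishnendu20} brings bounds based on discrepancy and regret to distributed caching, and~\cite{tharakan25} follows this route for VR with an additional average over users.

A weighted martingale calls for weights that are chosen before the data they multiply. Bounds valid for many weight vectors at once have been obtained by further union-bound or covering arguments; see~\cite{kuznetsov15} and, for weighted risk minimization under mixing, the recent work~\cite{brock26}.

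Tail bounds can also be derived from nonnegative products of mean one, as in the betting approach to probability~\cite{shafer01,waudby24}. Dividing each factor by its conditional mean is a standard device~\cite{zhang05}, and so is bounding $\log(1+y)$ below by a quadratic~\cite{fan15}.

Two questions arise: (i) Does the caching bound need a weighted martingale? (ii) Does it need a concentration theorem as an input? The answer to both is no. The bound already pays for the $\ell_1$ distance to uniform weights, and making this payment \emph{before} the probabilistic step removes the weights at no extra cost. What remains is a plain average, which a product of ratios controls in a few lines. The discrepancy, the $\ell_1$ comparison and the product device belong to the works above. Our contribution is the order in which they are used and what follows from it.

\subsection{Contributions and Organization}
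The results are as follows.
\begin{itemize}
\item The PAC bound is given a self-contained proof whose only probabilistic tools are the tower rule and Markov's inequality.
\item The good event does not depend on the weights, so the bound covers weights learned from the observed requests. The coefficient of the regret drops from $2/\tau$ to $1/\tau$, where $\tau$ is the window length.
\item Both versions of the temporal error term that occur in~\cite{tharakan25} are treated. For one, the stated inequality holds almost surely. For the other, it is false, and a corrected inequality is proved. Examples show that this correction and the sign convention for the spatial terms are both needed.
\end{itemize}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:strategy} defines the averaged strategy and the error terms. Section~\ref{sec:guarantees} states the guarantees and compares them with~\cite{tharakan25}. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

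\section{System Model and Problem Formulation}\label{sec:model}
Fix a BS $b$ with cache size $C_b>0$, and let there be $U$ users and $F$ tiles. A caching strategy is an element of
\begin{equation}
\mathcal K_b:=\Big\{\ph\in[0,\infty)^{U\times F}:\ \sum_{i,f}\phi_{i,f}\le C_b\Big\}.
\end{equation}
Its cache hit in slot $t$ is the linear function
\begin{equation}
\Q_t(\ph):=\sum_{i,f}w^t_{i,f}\,\phi_{i,f},\qquad w^t_{i,f}:=\log_{10}\big(1/\mathrm{MSE}^t_{b,i,f}\big),
\end{equation}
where $\mathrm{MSE}^t_{b,i,f}$ is the random squared error between the cached and the requested tile. The constant $\Cm>0$ bounds the hit:
\begin{equation}\label{eq:range}
0\le \Q_t(\ph)\le \Cm\qquad\text{for all $t$ and all }\ph\in\mathcal K_b.
\end{equation}
The lower bound is implicit in~\cite{tharakan25}, where $\Cm$ is used to bound differences of hits.

Let $D_b^t$ be the increasing family of $\sigma$-fields generated by the local data of BS $b$ through slot $t$. These data include $\bm w^s$ for $s\le t$ and the messages received from neighbors. The strategy $\ph_b^t\in\mathcal K_b$ for slot $t$ is chosen when slot $t-1$ ends, so it is $D_b^{t-1}$-measurable. Nothing else is assumed about the law of the requests. Define the linear functions
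\begin{equation}
\Q_{t|s}(\ph):=\sum_{i,f}\E[w^t_{i,f}\mid D_b^s]\,\phi_{i,f},\qquad \Qh:=\Q_{T+1|T}.
\end{equation}
For every bounded $D_b^s$-measurable matrix $\ph$, we have $\Q_{t|s}(\ph)=\E[\Q_t(\ph)\mid D_b^s]$. Hence $\Qh(\ph)$ is the conditional average cache hit in slot $T+1$ of a strategy chosen at the end of slot $T$. The problem is to bound it from below for the strategy defined next.

\section{Distributed Online Caching Strategy}\label{sec:strategy}
All sums and products over $t$ range over the window $T-\tau+1,\ldots,T$. Let $(\sigma^t)$, $(\upsilon_i)$ and $(\rho_{b'})$ be nonnegative weights on the slots, on the users, and on $b$ together with its set of neighbors $\mathcal N_b$. Each family sums to one. The three averages of~\cite[(6)--(8)]{tharakan25} are
\begin{equation}\label{eq:averages}
\tilde\ph_b:=\sum_t\sigma^t\ph_b^t,\qquad
\bar\ph_b:=\sum_i\upsilon_i\tilde\ph_{b,i},\qquad
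\ph_b^{(av)}:=\sum_{b'\in\mathcal N_b\cup\{b\}}\rho_{b'}\bar\ph_{b'}.
\end{equation}
Here $\tilde\ph_{b,i}$ is the matrix all of whose rows equal row $i$ of $\tilde\ph_b$, and $\bar\ph_{b'}$ is the strategy received from BS $b'$. The weights are scalars, as in the statement of~\cite[Theorem~1]{tharakan25}. Entrywise weights are covered in Section~\ref{sec:weights}. The bound involves four quantities from~\cite{tharakan25}.

\begin{defn}[Disparity]
The loss from borrowing the strategies of other BSs is
\begin{equation}
\Sb:=\sum_{b'\in\mathcal N_b}\rho_{b'}\big[\Qh(\bar\ph_b)-\Qh(\bar\ph_{b'})\big].
\end{equation}
\end{defn}

\begin{defn}[Divergence]
The loss from borrowing the strategies of other users is
\begin{equation}
\Hb:=\sum_i\upsilon_i\big[\Qh(\tilde\ph_b)-\Qh(\tilde\ph_{b,i})\big].
\end{equation}
\end{defn}

These are the quantities subtracted in steps (b) and (d) of~\cite[Appendix~A]{tharakan25}. Definitions~1 and~2 there display the differences in the opposite order, which would make the bound false (Proposition~\ref{prop:necessary}).

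\begin{defn}[Variance]
For a lag $j\in\{0,1\}$, the drift between the window and slot $T+1$ is
\begin{equation}
\V_j:=\sup_{(\bm\psi^t)\in\mathcal K_b^\tau}\Big|\sum_t\sigma^t\big[\Qh(\bm\psi^t)-\Q_{t|t-j}(\bm\psi^t)\big]\Big|.
\end{equation}
\end{defn}

The hit carries no slot index in~\cite{tharakan25}. We take the first term to refer to slot $T+1$, as step (e) of the proof there requires. The second term is conditioned on $D_b^t$ in~\cite[Definition~3]{tharakan25}, which gives $\V_0$, and on $D_b^{t-1}$ in step (e), which gives $\V_1$. The latter is a discrepancy in the sense of~\cite{kuznetsov16}. The former compares with the realized hits, so it includes sampling noise as well as drift.

\begin{defn}[Regret]
The shortfall against the best sequence in hindsight is
\begin{equation}
\Reg:=\sup_{(\bm\psi^t)\in\mathcal K_b^\tau}\sum_t\big[\Q_t(\bm\psi^t)-\Q_t(\ph_b^t)\big]\ \ge 0.
\end{equation}
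\end{defn}

\section{Theoretical Guarantees}\label{sec:guarantees}
One statement, with one proof, covers both lags.

\begin{theorem}[PAC Bound]\label{thm:main}
Let $0<\delta<1$ and $j\in\{0,1\}$, and put $r_0:=0$ and $r_1:=\sqrt{\frac2\tau\log\frac1\delta}$. There is an event, of probability one if $j=0$ and at least $1-\delta$ if $j=1$, on which
\begin{equation}\label{eq:main}
\Qh\big(\ph_b^{(av)}\big)\ \ge\ \sum_t\sigma^t\Q_t(\ph_b^{t*})-\mathcal E_j
\end{equation}
holds simultaneously for all weights $\bm\sigma,\bm\upsilon,\bm\rho$ and all comparators $\ph_b^{t*}\in\mathcal K_b$, including the optimal ones. Here
\begin{equation}\label{eq:error}
\mathcal E_j:=\Cm r_j+\Sb+\Hb+\V_j+\Cm\sum_t\Big|\sigma^t-\frac1\tau\Big|+\frac{\Reg}{\tau}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Recovering the Original Bound}
The assertion of~\cite[Theorem~1]{tharakan25} is that, for given weights, \eqref{eq:main} holds with probability at least $1-\delta$ with the error term\footnote{The comparator sum in~\cite[(14)]{tharakan25} starts at $T-\tau$. That slot lies outside the window, and we give it weight zero. The left side is conditioned on $D_b^T$, as in the proof there.}
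\begin{equation}\label{eq:original}
\Cm\|\bm\sigma\|_2\sqrt{\frac2\tau\log\frac1\delta}+\Sb+\Hb+\V+\Cm\sum_t\Big|\sigma^t-\frac1\tau\Big|+\frac{2\Reg}{\tau}.
\end{equation}

If $\V=\V_0$, then \eqref{eq:original} is at least $\mathcal E_0$. Theorem~\ref{thm:main} therefore gives the assertion with its stated constants, for every $\delta$.

If $\V=\V_1$, the assertion needs a correction. The proof in~\cite{tharakan25} applies Azuma's inequality to increments bounded by $\sigma^t\Cm$. This yields the deviation term
\begin{equation}\label{eq:azuma}
\Cm\|\bm\sigma\|_2\sqrt{2\log(1/\delta)},
\end{equation}
without the further factor $\tau^{-1/2}$ that appears in \eqref{eq:original}. Since $\|\bm\sigma\|_2\ge\tau^{-1/2}$ by the Cauchy--Schwarz inequality, our term $\Cm r_1$ never exceeds \eqref{eq:azuma}. Thus Theorem~\ref{thm:main} implies the corrected assertion. The next result shows that no other proof could avoid the changes we have made.

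\begin{prop}\label{prop:necessary}
(i) Fix $0<\delta<1/2$. For $j=1$, Theorem~\ref{thm:main} becomes false if $r_1$ is replaced by any quantity that is $o(\tau^{-1/2})$, even for uniform weights and with any coefficient on the regret. In particular, the bound with error term \eqref{eq:original} and $\V=\V_1$ is false.

(ii) For either lag, the bound with error term \eqref{eq:error} or \eqref{eq:original} is false if the sign of $\Sb$ or of $\Hb$ is reversed.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:examples}.
\end{IEEEproof}

\subsection{Comparison of the Proofs}
The route of~\cite{kuznetsov16,tharakan25} first replaces conditional hits by realized hits, and then replaces the weights by $1/\tau$. Its first step needs a tail bound for a martingale with unequal increments. That bound is imported from Azuma's inequality, which in turn rests on an estimate of conditional moment generating functions.

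Appendix~\ref{app:main} exchanges the two steps. Conditional hits lie in $[0,\Cm]$ just as realized hits do, so the $\ell_1$ cost is the same. The deterministic part then becomes one identity, whose summands correspond to those of \eqref{eq:error}. The only summand that needs probability is an unweighted average. Its tail bound is a known special case of Azuma's inequality, and is the one used in~\cite{cesa04}. We prove it directly from a product whose factors are linear in the hits, so that the expectation is exactly one and no moment generating function has to be estimated.

\subsection{Learned and Entrywise Weights}\label{sec:weights}
DP-FL fits its weights to the same window that appears in the bound~\cite[(16)]{tharakan25}. For such weights, the weighted differences of the original proof need not be martingale differences. Theorem~\ref{thm:main} applies without change, because its event does not involve the weights.

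The weights may also depend on the entry $(i,f)$, provided that each family sums to one entrywise. In that case, read every product of a weight $\bm a$ and a hit $\Q(\ph)$ as $\Q(\bm a\odot\ph)$, where $\odot$ is the entrywise product. For $\bm d=\bm\sigma^t-1/\tau$, read $|\bm d|$ as $d_++d_-$, where $d_\pm:=\max\{0,\max_{i,f}(\pm d_{i,f})\}$. Both readings agree with the usual ones for scalars. Identity \eqref{eq:identity} below still holds by linearity. Moreover, \eqref{eq:range} forces $\bm w^t\ge0$, so
\[
\Q_t(\bm d\odot\ph_b^{t*})-\Q_{t|t-j}(\bm d\odot\ph_b^t)\le \Cm d_++\Cm d_-.
\]
This bounds the $\ell_1$ summand, and the rest of the proof is unchanged.

\section{Conclusion}\label{sec:conclusion}
The PAC bound behind DP-FL caching follows from an identity and Markov's inequality once the weights are made uniform at the start of the argument. The same step makes the bound valid for learned weights. When drift is measured against realized hits, no deviation term is needed. When it is measured against predicted hits, a deviation term of order $\tau^{-1/2}$ is both sufficient and necessary.

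\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Dividing all hits by $\Cm$, assume $\Cm=1$. Put
\[
q_t:=\Q_t(\ph_b^{t*}),\qquad x_t:=\Q_t(\ph_b^t),\qquad m_t:=\Q_{t|t-j}(\ph_b^t)=\E[x_t\mid D_b^{t-j}].
\]
All three lie in $[0,1]$ almost surely. Since $\Qh$ is linear and the weights sum to one, \eqref{eq:averages} gives $\Qh(\ph_b^{(av)})=\Qh(\bar\ph_b)-\Sb=\sum_t\sigma^t\Qh(\ph_b^t)-\Hb-\Sb$. Hence
\begin{equation}\label{eq:identity}
\begin{aligned}
\sum_t\sigma^tq_t-\Qh\big(\ph_b^{(av)}\big)
={}&\Sb+\Hb
+\underbrace{\sum_t\sigma^t\big(m_t-\Qh(\ph_b^t)\big)}_{\le\,\V_j}
+\underbrace{\sum_t\Big(\sigma^t-\frac1\tau\Big)(q_t-m_t)}_{\le\,\sum_t|\sigma^t-1/\tau|}\\
&+\underbrace{\frac1\tau\sum_t(q_t-x_t)}_{\le\,\Reg/\tau}
+\frac1\tau\sum_t(x_t-m_t).
\end{aligned}
\end{equation}
The three marked bounds follow from the definition of $\V_j$, from $|q_t-m_t|\le1$, and from the definition of $\Reg$. The last term involves neither the weights nor the comparators, and it remains to bound it by $r_j$.

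If $j=0$, then $m_t=x_t$ and the term vanishes. If $j=1$, write $r=r_1$ and let
\[
Z:=\prod_t\frac{1+rx_t}{1+rm_t}.
\]
The $t$-th factor is positive and $D_b^t$-measurable, and has conditional mean one given $D_b^{t-1}$. So $\E Z=1$ by the tower rule, and Markov's inequality gives $Z\le1/\delta$ with probability at least $1-\delta$. On this event, the inequalities $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, together with $x_t^2\le1$, give
\[
r\sum_t(x_t-m_t)-\frac{\tau r^2}{2}\ \le\ \log Z\ \le\ \log\frac1\delta\ =\ \frac{\tau r^2}{2}.
\]
Therefore $\frac1\tau\sum_t(x_t-m_t)\le r$, as required. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:necessary}}\label{app:examples}
All the examples have one tile, $C_b=\Cm=1$ and $\sigma^t=1/\tau$. The $\ell_1$ term is then zero, and the first term of \eqref{eq:original} equals $\sqrt{2\log(1/\delta)}/\tau$.

(i) Take one BS and one user. Let the $w^t$ be independent and uniform on $\{0,1\}$, which corresponds to $\mathrm{MSE}\in\{1,1/10\}$, and let them generate the local data. Set $\ph_b^t=\ph_b^{t*}=1$, which is optimal in every slot. Since $\Qh(\psi)=\Q_{t|t-1}(\psi)=\psi/2$, we have $\Sb=\Hb=\V_1=\Reg=0$. With a deviation term $\varepsilon_\tau$, the bound reads
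\[
\frac12\ \ge\ \frac1\tau\sum_tw^t-\varepsilon_\tau.
\]
If $\sqrt\tau\,\varepsilon_\tau\to0$, the central limit theorem shows that this fails with probability tending to $1/2>\delta$.

For a finite counterexample to \eqref{eq:original}, take $\tau=8$ and $\delta=2^{-9}$. Then $\varepsilon_\tau=\sqrt{18\log2}/8<0.45$. The bound fails whenever all eight $w^t$ equal one, and this has probability $2^{-8}>\delta$.

(ii) For $\Sb$, take one user, $w^t=1$ and $\ph_b^t=\ph_b^{t*}=1$ for all $t$. Put all the weight $\bm\rho$ on a neighbor with $\bar\ph_{b'}=0$. Then $\Sb=1$ and $\Hb=0$.

For $\Hb$, take one BS and two users, with $\bm w^t=\ph_b^t=\ph_b^{t*}=(1,0)^{\top}$ for all $t$. Put all the weight $\bm\upsilon$ on the second user. Then $\Sb=0$ and $\Hb=1$.

In both examples $\ph_b^{(av)}=0$, the comparator sum equals one, and $\V_0=\V_1=\Reg=0$. With the sign reversed, the bound would read $0\ge2-\varepsilon_\tau$, where the deviation term $\varepsilon_\tau$ is at most $r_1$. This fails with certainty for large $\tau$. \hfill$\blacksquare$

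\end{document}
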